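# Sharp Orders and the Limits of Mesh-Independence for Quadratic Penalties Applied to Boundary State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic loss penalty for a pointwise bound on the boundary values of the state in a semilinear elliptic Robin control problem without control bounds. The domain is a convex polygon with largest angle $\omega_\Omega$. We assume a second order sufficient condition on the whole control space, and that no corner of less than $100^\circ$ lies on the boundary of the active set. We prove that the Lagrange multiplier is then a function, and that the penalty method converges with every order below $\theta_0=\min\{\frac34,\frac{\pi}{2\omega_\Omega}-\frac14\}$. For linear finite elements on quasi-uniform meshes, with the bound penalized at the nodes, every order below $\theta_1=\min\{\frac12,\theta_0\}$ holds with a mesh-independent constant. The exponent $\theta_0$ is sharp on every convex polygon. The exponent $\theta_1$ is sharp whenever $\omega_\Omega\ge120^\circ$, and also on the square. There we give an example in which the continuous problem and each discrete problem converge with order one, while no order above $\frac12$ holds uniformly in the mesh.

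**Keywords:** optimal boundary control, state constraints, quadratic penalty, mesh-independence principle, regularity of multipliers, corner singularities.

## 1. Introduction, problem formulation

For regular finite dimensional problems the error of the quadratic penalty method is proportional to the penalty parameter $s$. Grossmann and Winkler [11] showed that this order persists for control bounds in semilinear elliptic boundary control, with a constant that does not depend on the mesh. Their proof rests on a uniform $L^2$ bound for the multipliers.

Penalties matter even more for state constraints, where the general theory provides only a measure as multiplier [4]. In distributed control this measure is typically singular [2], although it belongs to $H^{-1}$ under suitable hypotheses [6]. The penalty estimates in [12, 13] use its total mass together with the continuity of the states. Transferred to the problem below, the argument of [13] gives the order $\gamma/(2+2\gamma)$ for states bounded in $C^\gamma$, $\gamma\le2$, hence at most $\frac13$. The analyses of state constrained Neumann control known to us use another regularization [21], place the constraint in an interior subdomain [16], or measure the control in an energy norm [9]. Our aim is to find the exact order of the quadratic penalty when the state is constrained on the controlled boundary, and to decide how much of this order is mesh-independent.

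Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$ and largest interior angle $\omega_\Omega$. Let $f\in C^2(\bar\Omega\times\mathbb R)$ with $f_y\ge0$, and let $y_d\in L^2(\Omega)$, $b\in H^3(\Omega)$ and $\alpha>0$. We consider
$$
\begin{gathered}
\frac12\int_\Omega(y-y_d)^2+\frac\alpha2\int_\Gamma u^2\to\min!\\
\text{subject to}\quad-\Delta y+f(\cdot,y)=0\ \text{ in }\Omega,\qquad\partial_ny+y=u\ \text{ on }\Gamma,\qquad y\le b\ \text{ on }\Gamma .
\end{gathered}\tag{1}
$$
If $-\Delta b+f(\cdot,b)\ge0$, the constraint is equivalent to $y\le b$ in $\bar\Omega$ by the comparison principle. This applies, for instance, to $f=y^3$ with a constant $b\ge0$. Put
$$
\theta_0:=\min\Big\{\frac34,\ \frac{\pi}{2\omega_\Omega}-\frac14\Big\},\qquad\theta_1:=\min\Big\{\frac12,\ \theta_0\Big\}.
$$
Both numbers exceed $\frac14$.

Let $\bar u$ be a local solution that satisfies a second order condition and a condition on corners below $100^\circ$ (Assumptions 1 and 2). Denote by $u(s)$, $\bar u_h$ and $u_h(s)$ the nearby penalized, discrete, and discrete penalized solutions. We prove that the multiplier is an integrable function and that, for small $s$ and quasi-uniform meshes of small size $h$,
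$$
\begin{aligned}
\|u(s)-\bar u\|_{L^2(\Gamma)}&\le Cs^\theta&&(\theta<\theta_0),\\
\|u_h(s)-\bar u\|_{L^2(\Gamma)}&\le C(s+h^2)^{\theta}&&(\theta<\theta_1),\\
\|u_h(s)-\bar u_h\|_{L^2(\Gamma)}&\le Cs\,(s+h^2)^{\theta-1}\le Cs^\theta&&(\theta<\theta_1).
\end{aligned}
$$
Strict complementarity is not required, and the active set may have infinitely many components. Section 6 contains the lower bounds.

The starting point is the classical fact that on a half-plane the square of the Dirichlet-to-Neumann map is minus the second tangential derivative. On each edge, (1) therefore behaves like a second order obstacle problem, and Lemma 1 is a fractional counterpart of the regularity theorem of Brezis and Kinderlehrer [3]. At a corner a nonlocal term of the same order appears. We control it by a weighted positivity argument in the spirit of Maz'ya [17], combined with convexity and Landau's theorem on Laplace transforms. The interpolation argument in Theorem 2 is known from contact problems [7]. The flux estimate in Lemma 6 is of the kind proved in [1, 18], and the finite element order $2\theta_1$ is the one found for Dirichlet control in [1].

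## 2. Basics

Let $U:=L^2(\Gamma)$, $V:=H^1(\Omega)$ and $a(y,\varphi):=\int_\Omega\nabla y\cdot\nabla\varphi+\int_\Gamma y\varphi$. The norms of $H^t(\Omega)$ and $H^t(\Gamma)$ are $\|\cdot\|_{t,\Omega}$ and $\|\cdot\|_{t,\Gamma}$. Spaces on $\Gamma$ are defined through arc length, and primes on boundary functions denote arc length derivatives. We write $f(y)$ for $f(\cdot,y)$. Constants may depend on the data, on $\bar u$ and on the exponents, but not on $s$ or $h$.

We use the following facts about convex polygons.

**(L1)** For $0\le t<\frac32$, solutions of the Dirichlet and Robin problems satisfy
$$
\|w\|_{t+1/2,\Omega}+\|\partial_nw\|_{t-1,\Gamma}\le C(\|\Delta w\|_{0,\Omega}+\|w\|_{t,\Gamma}),\qquad
\|w\|_{t,\Gamma}\le C(\|\Delta w\|_{0,\Omega}+\|\partial_nw+w\|_{t-1,\Gamma}).
$$
The analogous estimate holds for the Neumann problem modulo constants. Harmonic functions satisfy $\int_{\operatorname{dist}(x,\Gamma)<\rho}w^2\le C\rho\|w\|_{0,\Gamma}^2$. See [14, 15] for $t\le1$ and for the last estimate. The range $t>1$ follows by interpolation with $H^2$ regularity [10].

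**(L2)** Let $\frac12<\beta<2\theta_0$ and $w,\Delta w\in H^1(\Omega)$. If $w=0$ on $\Gamma$ near a corner, then $w\in H^{\beta+3/2}$ near that corner. If $\partial_nw\in H^\beta$ on each edge, then $w\in H^{\beta+3/2}(\Omega)$. See [8].

**(L3)** If $D$ is $\Omega$ or an interval and $0\le t<\frac12$, then $\|\operatorname{dist}(\cdot,\partial D)^{-t}w\|_{L^2(D)}\le C\|w\|_{H^t(D)}$ (Hardy's inequality, [10, Section 1.4.4]).

The control-to-state map $S:U\to V\cap C(\bar\Omega)$ is of class $C^2$ and takes weakly convergent sequences to uniformly convergent ones [20]. Let $J$ be the reduced objective and $\bar u$ a local solution of (1), with state $\bar y$.

For bounded $c\ge0$, the solution of $-\Delta w+cw=0$, $\partial_nw+w=1$ has a positive lower bound, by comparison with a small multiple of $e^{kx_1}$ for large $k$. Hence $\bar u-\varepsilon$ is strictly feasible for every constant $\varepsilon>0$, and the linearized Slater condition holds. By the multiplier rule [4] there are an adjoint state $\bar p$ and a measure $\bar\mu\ge0$ on $\Gamma$ such that $\bar u=-\bar p|_\Gamma/\alpha$ and $(\bar y,\bar p,\bar\mu)$ solves the control reduced system
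$$
\begin{aligned}
a(y,\varphi)+(f(y),\varphi)_\Omega+\alpha^{-1}(p,\varphi)_\Gamma&=0,\\
a(p,\varphi)+(f_y(y)p-y+y_d,\varphi)_\Omega-\langle\mu,\varphi\rangle&=0
\end{aligned}\tag{2}
$$
for all test functions $\varphi$. At this stage the second equation is understood by transposition. The measure $\bar\mu$ is supported in the active set
$$
\mathcal A:=\{x\in\Gamma:z(x)=0\},\qquad z:=b-\bar y .
$$

**Assumption 1.** *There is $\delta>0$ such that*
$$
\alpha\|v\|_{0,\Gamma}^2+\int_\Omega\big(1-f_{yy}(\bar y)\bar p\big)\,(S'(\bar u)v)^2\ge\delta\|v\|_{0,\Gamma}^2\qquad\forall v\in U .
$$

This is the condition of [11], written for the Lagrangian. It always holds if $f$ is affine in $y$.

**Assumption 2.** *Every corner that belongs to the boundary of $\mathcal A$ relative to $\Gamma$ has an angle of at least $100^\circ$.*

This is no restriction if all angles are at least $100^\circ$. A smaller corner may be inactive or may lie in the interior of $\mathcal A$.

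## 3. Regularity of the multiplier

We begin with a one dimensional obstacle problem.

**Lemma 1.** *Let $I$ be a bounded open interval and $0<t<\frac12$. Let $z\ge0$ be continuous, and let $\nu\ge0$ be a measure on $I$ with $z\nu=0$ and $z''+\nu=g\in H^t(I)$. Then $z\in H^2(I)$, $z'=0$ on $\{z=0\}$, and*
$$
\nu=g\,\chi_{\{z=0\}},\qquad\|\nu\|_{H^t(I)}\le C(I,t)\,\|g\|_{H^t(I)} .
$$

*Proof.* Since $\nu\ge0$, the derivative $z'$ can only jump downwards. Both one-sided derivatives therefore vanish at every zero of $z$. For zeros $\tau_1\le\tau_2$ we get $\nu([\tau_1,\tau_2])=\int_{\tau_1}^{\tau_2}g$. Applying this to the extreme zeros in an arbitrary compact interval gives $\nu\le|g|$. Thus $z\in H^2(I)$, $z''=0$ almost everywhere on $\{z=0\}$, and the formula for $\nu$ follows.

Let $D$ run through the components of $\{z>0\}$. Splitting the double integral that defines the $H^t$ seminorm gives
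$$
|g-\nu|_{H^t(I)}^2\le|g|_{H^t(I)}^2+C\sum_D\int_D\frac{g^2}{\operatorname{dist}(\cdot,\partial D)^{2t}} .
$$
By (L3) and scaling, each summand is at most $C\big(|g|_{H^t(D)}^2+|D|^{-2t}\|g\|_{L^2(D)}^2\big)$. If $\bar D\subset I$, then $\int_Dg=0$, and Poincaré's inequality bounds the second term by a multiple of the first. For the at most two remaining components we apply (L3) on $I$. □

The next lemma describes the square of the Dirichlet-to-Neumann map. At a corner with angle $\omega$ we use the signed arc length $\tau$ and put
$$
\lambda:=\frac\pi\omega,\qquad c_0:=\frac{\cot(\omega/2)}{\omega}>0,\qquad\xi(\tau):=\operatorname{sign}(\tau)|\tau|^\lambda,\qquad k(\tau,\tau'):=\frac{|\tau|-|\tau'|}{\xi(\tau)-\xi(\tau')} .
$$
By homogeneity,
$$
|k|\le C(|\tau|+|\tau'|)^{1-\lambda},\qquad|\partial_\tau k|\le C(|\tau|+|\tau'|)^{-\lambda}.\tag{3}
$$

**Lemma 2.** *Let $m$ be a finite signed measure on $\Gamma$, and let $v,Q$ be harmonic in $\Omega$ with $\partial_nv=Q$ and $\partial_nQ=m$ on $\Gamma$.*

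*(a) The distribution $v''+m$ is smooth on each open edge. On compact subsets its $C^1$ norm is bounded by a multiple of the total variation $\|m\|$.*

*(b) Suppose that $\Omega$ coincides with a sector within distance $2R$ of a corner. Then there are a constant $A$ and a function $e$ with $|e|+|\tau e'|\le C$ such that*
$$
v''+m=\frac{\xi(\tau)}{\tau^2}\Big(A+c_0\int_{|\tau'|<R}k(\tau,\tau')\,dm(\tau')\Big)+e(\tau),\qquad0<|\tau|<R/2 .
$$

*Proof.* By (L1), $Q\in L^2(\Gamma)$ and $v\in H^{3/2}(\Omega)/\mathbb R$ depend boundedly on $m\in H^{-1}(\Gamma)$. All bounds below depend on $m$ only through $\|m\|$. By weak-* approximation we may thus assume that $m$ is smooth and vanishes near the corners. In (b) we approximate the parts of $m$ inside and outside $\{|\tau'|<R\}$ separately, preserving their masses.

(a) Let $n$ be the normal of the edge. The harmonic function $Q-n\cdot\nabla v$ vanishes on the edge and extends by odd reflection. Its normal derivative is $m+v''$.

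(b) Write the sector as $0<\arg\zeta<\omega$, with $\tau>0$ on $\arg\zeta=0$, and put $Z=\zeta^\lambda$. Let $F_1,F_2$ be holomorphic with real parts $v,Q$. On both edges $\operatorname{Im}(\zeta F_1')=\tau Q$, and therefore
$$
\operatorname{Re}(\zeta^2F_1'')=\tau^2v'',\qquad\operatorname{Im}(\zeta^2F_1'')=\tau\operatorname{Re}(\zeta F_2').
$$
The Neumann function of the half-plane gives $F_2=-\frac1\pi\int_{|\tau'|<R}\log(Z-\xi(\tau'))\,dm+F_3$. Here $\zeta F_3'$ is holomorphic in $Z$ for $|Z|<R^\lambda$, is real on the edges, and vanishes at $0$.

The linear function $L(\zeta):=(i-\cot\frac\omega2)\zeta$ equals $i\tau-|\tau|\cot\frac\omega2$ on both edges. Define
$$
\Phi(\zeta):=-\frac\lambda\pi\int_{|\tau'|<R}\frac{Z\,\big(L(\zeta)+|\tau'|\cot\frac\omega2\big)}{Z-\xi(\tau')}\,dm(\tau').
$$
By the Plemelj formula, its boundary values satisfy
$$
\operatorname{Im}\Phi=\tau\operatorname{Re}\big(\zeta(F_2-F_3)'\big),\qquad\operatorname{Re}\Phi=c_0\,\xi\int_{|\tau'|<R}k\,dm-\tau^2m .
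$$
Hence $\Psi:=\zeta^2F_1''-\Phi-L\zeta F_3'$ is real on the edges. It tends to $0$ at the corner, by the continuity of $v$ and scaled Schauder estimates. By reflection it is holomorphic in $|Z|<R^\lambda$, so $\Psi=AZ+O(Z^2)$ with $A$ real.

Finally, $|\Psi|\le C\|m\|\operatorname{dist}(\zeta,\Gamma)^{-2}$. Since $\log|\Psi|$ is subharmonic, this bounds $\Psi$ by $C\|m\|$ on smaller discs. Taking real parts and dividing by $\tau^2$ proves (b), because $\lambda>1$. □

We now bring (2) into this form. Put $\nu:=\bar\mu/\alpha$. A measure belongs to $H^{t-1}(\Gamma)$ for $t<\frac12$, so (L1) gives $\bar u\in H^t(\Gamma)$ for these $t$.

Since $f(\bar y)\in H^1(\Omega)$, there is $y_1\in H^3(\Omega)$ with $\Delta y_1=f(\bar y)$. After subtracting a harmonic polynomial we may assume that $\nabla y_1=0$ at all corners. Then $\partial_ny_1$ is continuous on $\Gamma$ and belongs to $H^{3/2}$ on each edge. By [10] there is $q_1\in H^2(\Omega)$ with this trace and with $\Delta q_1=-\Delta(\bar p/\alpha+\bar y)$. The functions
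$$
v:=y_1-\bar y,\qquad Q:=\bar p/\alpha+\bar y+q_1
$$
satisfy the hypotheses of Lemma 2, with
$$
m=\nu+g_0,\qquad g_0:=2\bar u-\bar y+\partial_nq_1,\qquad z=v+(b-y_1).\tag{4}
$$
On each edge, $g_0$ and $(b-y_1)''$ belong to $H^t$ for all $t<\frac12$. Lemmas 1 and 2(a) therefore give
$$
\nu\in H^t_{\rm loc}\ \ (t<\tfrac12),\qquad z\in H^2_{\rm loc},\qquad z'=0\text{ on }\mathcal A\qquad\text{on each open edge.}\tag{5}
$$

The main difficulty is an active corner near which nothing is known about $\mathcal A$.

**Lemma 3.** *Near a corner in $\mathcal A$ with angle $\omega\ge100^\circ$, we have $\nu\in L^1\cap H^{\beta-1}$ for $\frac12<\beta<\lambda-\frac12$.*

*Proof.* The main task is to prove, for some $R>0$, that
$$
\int_{|\tau|<R}|\tau|^{1-\sigma}\,d\nu<\infty\qquad\text{for all }\sigma<\lambda .\tag{6}
$$

*Step 1: even and odd parts.* We have $1<\lambda\le\frac95$. Fix $t\in(0,\frac12)$ with $\varepsilon:=\frac12-t<2-\lambda$. Call $g$ a *remainder* if
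$$
\|g(\pm r\,\cdot)\|_{H^t(1/4,1)}\le Cr^{-\varepsilon}\qquad(0<r\le R).
$$
A remainder satisfies $\int_{-r}^r|g|\le Cr^{1-\varepsilon}$. By (L3), functions that belong to $H^t$ on each edge are remainders.

By (3), the function $\int k(\tau,\tau')g_0(\tau')\,d\tau'$ is continuous at $0$ and has derivative $O(|\tau|^{1-\lambda-\varepsilon})$. The same is true of the integral of $k$ against any part of $\nu$ that stays away from the corner. In Lemma 2(b) such terms only change $A$ and add a remainder. So for every sufficiently small $R$ there are a constant $A$ and a remainder $g$ with
$$
z''+\nu=\frac{\xi}{\tau^2}\Big(A+c_0\int_{|\tau'|<R}k\,d\nu\Big)+g,\qquad0<|\tau|<R.\tag{7}
$$

Put $z_e(r)=z(r)+z(-r)$ and $z_o(r)=z(r)-z(-r)$, and define $g_e,g_o,\nu_o$ on $(0,R)$ in the same way. Let $\nu_e$ be the image of $\nu$ on $[0,R)$ under $\tau\mapsto|\tau|$, and let $M(r):=\nu_e([0,r])$. Then
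$$
z_e''+\nu_e=\kappa_e\nu_e+g_e,\qquad z_o''+\nu_o=\kappa_o\nu_o+2Ar^{\lambda-2}+g_o,\tag{8}
$$
where $\kappa_e,\kappa_o$ are the integral operators with the nonnegative kernels
$$
\kappa_e(r,\rho)=2c_0\,\frac{r^{2\lambda-2}(r-\rho)}{r^{2\lambda}-\rho^{2\lambda}},\qquad
\kappa_o(r,\rho)=2c_0\,\frac{r^{\lambda-2}\rho^\lambda(r-\rho)}{r^{2\lambda}-\rho^{2\lambda}} .
$$
For $\rho\le r$ the kernel $\kappa_e$ is comparable to $1/r$. If $\kappa_e\nu_e$ were not integrable at $0$, we would have $z_e'(r)\to-\infty$ as $r\to0$, which contradicts $z_e\ge0=z_e(0)$. Hence $z_e'$ is bounded, and $\nu$ has no atom at the corner. By (5), $\nu\in L^1$.

*Step 2: Mellin transforms.* Put $T(\sigma):=\tan\frac{\sigma\omega}2\tan\frac{(\sigma-1)\omega}2$. We use the formula
$$
\int_0^\infty\frac{x^{j-1}-x^{l-1}}{1-x^N}\,dx=\frac\pi N\Big(\cot\frac{\pi j}N-\cot\frac{\pi l}N\Big),\qquad0<\operatorname{Re}j,\operatorname{Re}l<N .
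$$
It gives
$$
\begin{aligned}
\int_0^\infty\kappa_o(r,\rho)r^{1-\sigma}dr&=\big(1+T(\sigma)\big)\rho^{1-\sigma}&&(1-\lambda<\operatorname{Re}\sigma<\lambda),\\
\int_0^\infty\kappa_e(r,\rho)r^{1-\sigma}dr&=\big(1+1/T(\sigma)\big)\rho^{1-\sigma}&&(1<\operatorname{Re}\sigma<2\lambda).
\end{aligned}\tag{9}
$$
Since $\kappa_e(r,1)=2c_0/r+O(r^{-2})$ at infinity, the second formula holds for $\kappa_e-2c_0/r$ in the strip $0<\operatorname{Re}\sigma<1$.

Let
$$
G(r,\rho):=\int_0^r(r-r')\kappa_o(r',\rho)\,dr'-(r-\rho)_+ .
$$
This kernel is homogeneous of degree one. As $r\to0$ we have $G(r,1)=G_0r^\lambda+O(r^{\lambda+1})$ with $G_0>0$. Because $T(0)=T(1)=0$, we have $G(r,1)=\int_r^\infty(r'-r)\kappa_o(r',1)\,dr'=O(r^{1-\lambda})$ for $r\ge1$. Both expansions may be differentiated. Moreover,
$$
\hat G(\sigma):=\int_0^\infty G(r,1)r^{-\sigma-1}dr=\frac{T(\sigma)}{\sigma(\sigma-1)}\qquad(1-\lambda<\operatorname{Re}\sigma<\lambda).
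$$
Integrating (8) twice, we obtain constants $a_1,A_1$ with
$$
z_o=a_1r+A_1r^\lambda+G\nu_o+e_o,\qquad|e_o|+r|e_o'|\le Cr^{2-\varepsilon}.\tag{10}
$$
Here $z_o'$ is bounded, and $(G\nu_o)(r)=o(r)$ by dominated convergence.

We need two positivity properties of $\hat G$. On the line $\operatorname{Re}\sigma=\frac12$ we have $\hat G(\sigma)=|\tan(\sigma\omega/2)/\sigma|^2>0$. On the line $\operatorname{Re}\sigma=\lambda$, with $\vartheta:=\pi-\omega$, a direct calculation gives for $X\ne0$
$$
\operatorname{Re}\hat G\Big(\lambda+\frac{iX}\omega\Big)=\omega^2\coth\frac X2\cdot\frac{X(\pi+\vartheta)\sin\vartheta-(\pi\vartheta-X^2)\sinh X}{(\cos\vartheta+\cosh X)(\pi^2+X^2)(\vartheta^2+X^2)} .
$$
Since $\pi\vartheta<6$ and $\frac{\sinh X}X\le e^{X^2/6}$, we have $(\pi\vartheta-X^2)\frac{\sinh X}X\le\pi\vartheta$. The function $(1+\frac\vartheta\pi)\frac{\sin\vartheta}\vartheta$ is log-concave, equals $1$ at $0$, and exceeds $1.01$ at $4\pi/9$. Therefore $(\pi+\vartheta)\sin\vartheta>\pi\vartheta$ for $0<\vartheta\le4\pi/9$, that is, for $\omega\ge100^\circ$. Taking the limits $X\to0$ and $|X|\to\infty$ into account, we obtain
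$$
\operatorname{Re}\hat G(\lambda+iX)\ge\frac c{1+X^2}\qquad(X\ne0).\tag{11}
$$

*Step 3: if $a_1=0$, then $|z_o|\le Cr^\lambda$.* Complementarity gives $z_o\nu_o\le0$. For $r_0>0$ let
$$
\phi:=\frac{\nu_o}{r^{2\lambda-1}+r_0^{2\lambda-1}} .
$$
Let $n_{r_0}$ be the image of the measure $r^\lambda\phi$ under $r\mapsto\log r$, and let $N_{r_0}:=n_{r_0}(\mathbb R)$. Put $E(x):=e^{-\lambda x}G(e^x,1)$. Then
$$
\int G\nu_o\,d\phi=\iint E(x-x')\,dn_{r_0}(x)\,dn_{r_0}(x')+r_0^{2\lambda-1}\iint G\,d\phi\,d\phi .
$$
The last term is nonnegative, because $\hat G>0$ on $\operatorname{Re}\sigma=\frac12$. The even part of $E$ is the sum of $G_0/2$ and an integrable function with Fourier transform $\operatorname{Re}\hat G(\lambda+iX)$. Furthermore, $r^{-\lambda}e_o$ is an $H^1$ function of $\log r$, since $2-\varepsilon>\lambda$. Thus (10) and (11) give
$$
0\ge\int z_o\,d\phi\ge\frac{G_0}2N_{r_0}^2+c\|n_{r_0}\|_{H^{-1}(\mathbb R)}^2-|A_1N_{r_0}|-C\|n_{r_0}\|_{H^{-1}(\mathbb R)} .
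$$
So $N_{r_0}$ and $\|n_{r_0}\|_{H^{-1}(\mathbb R)}$ are bounded independently of $r_0$.

Let $n$ be the image of $r^{1-\lambda}\nu_o$, and let $P(x):=(1+e^{(2\lambda-1)x})^{-1}$. Then $N_r=(P*n)(\log r)$, and
$$
r^{-\lambda}(G\nu_o)(r)=G_0N_r+\big((E-G_0P)*n\big)(\log r).
$$
The last integral converges absolutely. It is the limit of the same integral with $n_{r_0}$ in place of $n$ as $r_0\to0$. Since $E-G_0P\in H^1(\mathbb R)$, it is bounded uniformly in $r$, and the claim follows from (10).

*Step 4: the even part if $a_1=0$.* Call $r$ a contact radius if $z(r)z(-r)=0$. If contact radii do not accumulate at $0$, then (6) is trivial, so assume that they do. At each of them $z_e=|z_o|\le Cr^\lambda$. On a gap $(r_1,r_2)$ between consecutive contact radii we have $z_e''\ge g_e$. By convexity, $z_e\le Cr_2^\lambda$ on the gap. Call the gap *long* if $r_2>2r_1$.

If there are only finitely many long gaps, then $z_e\le Cr^\lambda$ near $0$.

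Suppose that there are infinitely many, and put $r_0=r_2/2$ for one of them. On $[r_0,r_2]$ we have $0\le z_e\le Cr_0^\lambda$ and $z_e''\ge cM(r_0)/r_0+g_e$. This forces
$$
M(r_0)\le Cr_0^{\lambda-1},\qquad z_e'(r_0)\le Cr_0^{\lambda-1}.
$$
By (9) with $\sigma=\lambda$, the integral $\int_{r_0}^Rr^{1-\lambda}\kappa_e(r,\rho)\,dr$ is at most $\rho^{1-\lambda}$. For $\rho\le r_0$ it is also at most $Cr_0^{1-\lambda}$. Hence (8) gives
$$
\int_{r_0}^Rr^{1-\lambda}z_e''\,dr\le C+Cr_0^{1-\lambda}M(r_0)\le C .
$$
Two integrations by parts now yield
$$
\lambda(\lambda-1)\int_{r_0}^Rr^{-\lambda-1}z_e\,dr\le C+r_0^{1-\lambda}z_e'(r_0)+(\lambda-1)r_0^{-\lambda}z_e(r_0)\le C .
$$
We let $r_0\to0$ along the long gaps. In both cases $w:=z_e\ge0$ satisfies
$$
\int_0^Rr^{-\sigma-1}w\,dr<\infty\qquad(\sigma<\lambda).\tag{12}
$$

*Step 5: the case $a_1\ne0$.* By symmetry let $a_1<0$. Then (10) gives $z(-r)>0$ for small $r$. After decreasing $R$ we have $\nu_o=\nu_e$, and for $\tau=r>0$ equation (7) reads
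$$
z''+\nu=r^{\lambda-2}H(r)+g,\qquad H(r):=A+c_0\int\frac{r-\rho}{r^\lambda-\rho^\lambda}\,d\nu(\rho).
$$
The function $H$ is nonincreasing. If $H(0+)<\infty$, then (6) holds even for $\sigma=\lambda$.

Otherwise contact points accumulate at $0$, and $H\ge1$ near $0$. Since $z'$ vanishes at both ends of a gap, gaps near $0$ satisfy $\int_{r_1}^{r_2}r^{\lambda-2}dr\le Cr_2^{1-\varepsilon}$. This excludes long gaps near $0$. On each gap $z''\ge g$, so $z\le Cr_2^{2-\varepsilon}$ there. Hence (12) holds for $w:=z_e+z_o$.

*Step 6: proof of (6).* Let $\chi$ be a smooth cut-off supported in $[0,R)$ and equal to $1$ near $0$. For $0<\operatorname{Re}\sigma<1$, multiply the equation for $w$ obtained from (8) by $\chi r^{1-\sigma}$ and integrate. The term
$$
\int\chi r^{1-\sigma}w''\,dr=\int(\chi r^{1-\sigma})''w\,dr
$$
extends holomorphically to $\operatorname{Re}\sigma<\lambda$ by (12). So do the terms containing $A$, $g_e$ and $g_o$.

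In the remaining terms we split $2c_0/r$ off the kernel $\kappa_e$, replace $\chi$ by $1$ in what is left, and apply (9). The error of this replacement is holomorphic for $\operatorname{Re}\sigma>0$. With $\hat\nu(\sigma):=\int\rho^{1-\sigma}d\nu_e$ we obtain
$$
D(\sigma)\,\hat\nu(\sigma)=\frac{\rm const}{1-\sigma}+\text{a function holomorphic in }0<\operatorname{Re}\sigma<\lambda .
$$
Here $D=1/T$ in the case of Step 4, and $D=T+1/T$ in the case of Step 5. In both cases $1/D$ is holomorphic near the real interval $(0,\lambda)$ and vanishes at $1$. Thus $\hat\nu$ continues holomorphically along this interval.

By Landau's theorem [22, Chapter II, Theorem 5b], the Laplace transform of a nonnegative measure is singular at the real point of its axis of convergence. This proves (6).

*Step 7: summation.* Choose $\sigma\in(\beta+\frac12,\lambda)$. By (3) and (6), the right-hand side of (7), rescaled from $\pm(r/4,r)$ to $(1/4,1)$, has $H^t$ norm at most $Cr^{\sigma-2}$. By Lemma 1 the same holds for $\nu$. Since $-\frac12<\beta-1<t$, the piece of $\nu$ at scale $r$ in a smooth dyadic partition of unity has $H^{\beta-1}$ norm at most $Cr^{\sigma-1/2-\beta}$. These bounds are summable. □

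**Theorem 1.** *Let Assumption 2 hold and $\frac12<\beta<2\theta_0$. Then*
$$
\bar\mu\in L^1(\Gamma)\cap H^{\beta-1}(\Gamma),\qquad\bar u\in H^\beta(\Gamma),\qquad\bar p\in H^{\beta+1/2}(\Omega),\qquad\bar y\in H^{\beta+3/2}(\Omega).
$$

*Proof.* By (L1) and (L2) it suffices to prove the statement on $\bar\mu$, which is local. Open edges are covered by (5), and corners on the boundary of $\mathcal A$ by Lemma 3. Near an inactive corner $\bar\mu=0$.

Consider a corner in the interior of $\mathcal A$. By (L2), applied to $z$, the trace $\bar p=-\alpha(\partial_n\bar y+\bar y)$ belongs to $H^\beta$ on each of the two edges near the corner. Choose $c$ so that $\bar p-c\arg\zeta$ has a continuous trace, and let $\chi$ be a radial cut-off. By (5), $\bar p$ is of class $H^1$ away from the corners, so $\chi(\bar p-c\arg\zeta)$ has its Laplacian in $L^2$.

Now (L1) shows that near the corner $\bar\mu$ differs from the normal derivative of $c\arg\zeta$, which is $\pm c/r$ on the two edges, by an element of $H^{\beta-1}$. That element tends to zero when tested with bump functions of height one on shrinking dyadic intervals. As $\bar\mu\ge0$, we must have $c=0$. Hence $\bar\mu\in H^{\beta-1}$ near the corner. In particular it has no atom there, so it is integrable by (5). □

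## 4. The quadratic penalty method

From now on Assumptions 1 and 2 hold. By Assumption 1, $\bar u$ is the only solution of (1) in a small closed ball $\mathcal B\subset U$ around it. For $s>0$ let $u(s)$ solve
$$
J(u)+\frac1{2s}\int_\Gamma(Su-b)_+^2\to\min!\qquad\text{s.t.}\quad u\in\mathcal B.\tag{13}
$$
As $s\to0$, every weak accumulation point of $u(s)$ is feasible and optimal, and the objective values converge. Hence the norms converge and $u(s)\to\bar u$ strongly, as in [11, Theorem 3].

For small $s$ the ball is therefore inactive, and $u(s)=-p(s)|_\Gamma/\alpha$, where $(y(s),p(s),\mu(s))$ solves (2) with
$$
\mu(s)=s^{-1}(y(s)-b)_+ .
$$
Moreover, $y(s)\to\bar y$ uniformly. We also have $p(s)\to\bar p$ in $L^2(\Omega)$, because the difference solves a Dirichlet problem whose data tend to zero in $L^2(\Omega)\times L^2(\Gamma)$.

We state the stability estimate with residuals, which are needed in Section 5.

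**Lemma 4.** *Let $(y_i,p_i,\mu_i)\in V\times V\times H^{-1/2}(\Gamma)$, $i=1,2$, with $\|y_i-\bar y\|_\infty+\|p_i-\bar p\|_{0,\Omega}$ sufficiently small. Suppose that the first triple solves (2). Suppose that the second solves (2) with the right-hand sides $(g_1,\varphi)_\Omega+(d,\varphi)_\Gamma$ and $(g_2,\varphi)_\Omega$, where $g_1,d,g_2$ have $L^2$ norms at most $\varrho$. Put $\eta:=y_1-y_2$ and $e:=\alpha^{-1}\|p_1-p_2\|_{0,\Gamma}$. Then*
$$
\|\eta\|_{1,\Gamma}\le C(e+\varrho),\qquad\frac\delta2e^2\le\langle\mu_2-\mu_1,\eta\rangle+C\varrho^2,\tag{14}
$$
$$
\|\mu_1-\mu_2\|_{-1,\Gamma}\le C(e+\varrho).\tag{15}
$$

*Proof.* Put $q:=p_1-p_2$ and $v:=-q|_\Gamma/\alpha$. Let $c_1$ and $c_2$ be the averages of $f_y$ and $f_{yy}$ over the segment from $y_2$ to $y_1$. Then
$$
\begin{aligned}
a(\eta,\varphi)+(c_1\eta,\varphi)_\Omega&=(v-d,\varphi)_\Gamma-(g_1,\varphi)_\Omega,\\
a(q,\varphi)+(f_y(y_1)q,\varphi)_\Omega&=\big((1-c_2p_2)\eta-g_2,\varphi\big)_\Omega+\langle\mu_1-\mu_2,\varphi\rangle .
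\end{aligned}\tag{16}
$$
The first equation and (L1) give $\|\eta\|_\infty+\|\eta\|_{1,\Gamma}\le C(e+\varrho)$. The second, tested with $H_0^1(\Omega)$, is a Dirichlet problem for $q$ and gives $\|q\|_{0,\Omega}\le C(e+\varrho)$.

Now test the first equation with $q$ and the second with $\eta$, and subtract:
$$
\langle\mu_2-\mu_1,\eta\rangle=\alpha e^2+\big((1-c_2p_2)\eta,\eta\big)_\Omega+\big((c_1-f_y(y_1))\eta,q\big)_\Omega+O\big(\varrho(e+\varrho)\big).
$$
As the pairs approach $(\bar y,\bar p)$, we have $c_1-f_y(y_1)\to0$ uniformly, $c_2p_2\to f_{yy}(\bar y)\bar p$ in $L^2(\Omega)$, and $\|\eta-S'(\bar u)v\|_\infty\le C\varrho+o(1)e$. Assumption 1 and Young's inequality give (14).

For (15), test the second equation with a harmonic $\varphi$. Then $a(q,\varphi)=(q,\partial_n\varphi+\varphi)_\Gamma$, and $\|\partial_n\varphi\|_{0,\Gamma}\le C\|\varphi\|_{1,\Gamma}$ by (L1). □

If $\omega_\Omega\ge120^\circ$, the multiplier need not be square integrable. The following estimate then takes the place of the Cauchy–Schwarz inequality used in [11].

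**Lemma 5.** *Let $\frac12<\beta<2\theta_1$. If $\eta\in H^1(\Gamma)$, $w\in L^2(\Gamma)$ and $\eta\le z+w$, then for all small $\ell>0$*
$$
\langle\bar\mu,\eta\rangle\le C\ell^\beta\big(\|\eta\|_{1,\Gamma}+\ell^{-1}\|w\|_{0,\Gamma}+\ell^\beta\big).
$$

*Proof.* Cut each edge at its midpoint. Since $|\beta-1|<\frac12$, the restriction of $\bar\mu$ to a half edge belongs to $H^{\beta-1}(\mathbb R)$. We treat one such restriction and denote it again by $\bar\mu$.

Orient the edge towards its other half. Extend $\eta,w,z$ boundedly from the edge to $H^1(\mathbb R)$, $L^2(\mathbb R)$ and $H^{1+\beta}(\mathbb R)$, and put $A_\ell\eta(\tau):=\ell^{-1}\int_\tau^{\tau+\ell}\eta$. Since $\bar\mu\ge0$ and $z=z'=0$ holds $\bar\mu$-almost everywhere,
$$
\langle\bar\mu,\eta\rangle\le\Big\langle\bar\mu,\ (\eta-A_\ell\eta)+A_\ell w+\big(A_\ell z-z-\tfrac\ell2z'\big)\Big\rangle .
$$
The symbol of $A_\ell$ is $\psi(\ell\,\cdot)$ with $\psi(X)=(e^{iX}-1)/(iX)$. It satisfies
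$$
|1-\psi|\le C|X|^\beta,\qquad|\psi|\le C(1+|X|)^{\beta-1},\qquad|\psi-1-iX/2|\le C|X|^{2\beta}.
$$
The $H^{1-\beta}$ norms of the three terms are thus at most $C\ell^\beta\|\eta\|_{1,\Gamma}$, $C\ell^{\beta-1}\|w\|_{0,\Gamma}$ and $C\ell^{2\beta}$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold and $0<\theta<\theta_0$. Then for all small $s>0$*
$$
\|u(s)-\bar u\|_{0,\Gamma}\le Cs^\theta .
$$

*Proof.* We may assume $\beta:=2\theta>\frac12$. Apply Lemma 4 with $\varrho=0$ to the penalized and the exact solution, and write $\mu=\mu(s)$. On $\Gamma$ we have
$$
\eta\le z+s\mu,\qquad\langle\mu,\eta\rangle\ge s\|\mu\|_{0,\Gamma}^2 .
$$

If $\beta<1$, Lemma 5 with $\ell=\sqrt s$ gives
$$
\frac\delta2e^2+s\|\mu\|_{0,\Gamma}^2\le Cs^{\beta/2}\big(e+\sqrt s\,\|\mu\|_{0,\Gamma}+s^{\beta/2}\big),
$$
and Young's inequality finishes the proof.

If $\beta\ge1$, then $\bar\mu\in L^2(\Gamma)$ and $\langle\bar\mu-\mu,\eta\rangle\le s(\bar\mu-\mu,\mu)_\Gamma$. With $X:=\sqrt s\,\|\bar\mu-\mu\|_{0,\Gamma}$ this yields
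$$
\frac\delta2e^2+X^2\le s\,(\bar\mu-\mu,\bar\mu)_\Gamma .\tag{17}
$$
By interpolation and (15), the right-hand side is at most
$$
s\|\bar\mu\|_{\beta-1,\Gamma}\|\bar\mu-\mu\|_{1-\beta,\Gamma}\le Cs^{\beta/2}X^{2-\beta}e^{\beta-1}\le Cs^{\beta/2}(X+e).\qquad\square
$$

## 5. Finite-element discretization

Let $V_h$ be the space of continuous piecewise linear functions on a quasi-uniform triangulation of size $h$. Put $V_h^0:=V_h\cap H_0^1(\Omega)$, and let $I_h$ denote nodal interpolation. Let $S_h$ be the Galerkin control-to-state map and $J_h$ the corresponding objective. We write $(\cdot,\cdot)_h$ for the $L^2(\Gamma)$ product evaluated by the trapezoidal rule. On traces of $V_h$, the norm $\|\cdot\|_h$ dominates $\|\cdot\|_{0,\Gamma}$ and is uniformly equivalent to it.

Let $\bar u_h$ and $u_h(s)$ solve
$$
\begin{aligned}
J_h(u)&\to\min!&&\text{s.t.}\quad u\in\mathcal B,\quad S_hu\le b\text{ at the boundary nodes},\\
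J_h(u)+\frac1{2s}\|(S_hu-b)_+\|_h^2&\to\min!&&\text{s.t.}\quad u\in\mathcal B,
\end{aligned}
$$
respectively, and put $u_h(0):=\bar u_h$. We first collect the linear estimates.

**Lemma 6.** *Let $c\ge0$ be bounded in $L^\infty(\Omega)$, and consider for $w_h\in V_h$ the equation*
$$
a(w_h,\varphi)+(cw_h,\varphi)_\Omega=(g,\varphi)_\Omega+(d,\varphi)_\Gamma .
$$

*(a) If it holds for all $\varphi\in V_h$, and $w$ solves the corresponding continuous problem, then*
$$
\|w_h\|_\infty+\|w_h\|_{1,\Gamma}+h^{-1/2}\|w-w_h\|_\infty\le C(\|g\|_{0,\Omega}+\|d\|_{0,\Gamma}).
$$

*(b) If it holds for all $\varphi\in V_h^0$, then*
$$
\|w_h\|_{0,\Omega}+h^{1/2}\|w_h\|_{1,\Omega}\le C(\|g\|_{0,\Omega}+\|w_h\|_{0,\Gamma}).
$$

*(c) Let $\frac12<\beta<2\theta_1$. Define $\tilde y\in I_h\bar y+V_h^0$ by $a(\bar y-\tilde y,\varphi)=0$ for all $\varphi\in V_h^0$. Then*
$$
|a(\bar y-\tilde y,\varphi)|\le Ch^\beta\|\varphi\|_{0,\Gamma}\qquad\forall\varphi\in V_h .
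$$

*Proof.* (a) Let the data have norm one. By (L1), $w$ is bounded in $H^{3/2}(\Omega)$ and in $H^1(\Gamma)$. Céa's lemma and duality give $\|I_hw-w_h\|_{j,\Omega}\le Ch^{3/2-j}$ for $j=0,1$. The claim follows from inverse inequalities and interpolation estimates.

(b) Let $w^0$ and $w$ be the discrete harmonic and the harmonic extension of $w_h|_\Gamma$. Comparison with the extension that vanishes at the interior nodes gives $\|\nabla w\|_{0,\Omega}\le\|\nabla w^0\|_{0,\Omega}\le Ch^{-1/2}\|w_h\|_{0,\Gamma}$. Duality gives $\|w-w^0\|_{0,\Omega}\le Ch^{1/2}\|w_h\|_{0,\Gamma}$. With $d_\Gamma:=\operatorname{dist}(\cdot,\Gamma)$, (L1) now yields
$$
\int_{d_\Gamma<\rho}|w^0|^2\le C\rho\,\|w_h\|_{0,\Gamma}^2\qquad(\rho\ge h).\tag{18}
$$
An energy estimate for $w_h-w^0\in V_h^0$ completes the proof.

(c) The functional depends only on the trace of $\varphi$, so let $\varphi$ be discrete harmonic. Then $\tilde y$ may be replaced by $I_h\bar y$.

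The interior estimate of Nitsche and Schatz [19] states that $\|\nabla\varphi\|_{L^2(B_\rho)}\le C\rho^{-1}\|\varphi\|_{L^2(B_{2\rho})}$ for concentric balls with $B_{2\rho}\subset\Omega$ and $\rho\ge Ch$. Together with (18) it gives
$$
\int_{\rho<d_\Gamma<2\rho}|\nabla\varphi|^2\le C\rho^{-1}\|\varphi\|_{0,\Gamma}^2 .
$$
Put $\gamma:=\beta-\frac12\in(0,\frac12)$. Summing over dyadic $\rho$, and using (b) in the layer $d_\Gamma\le Ch$, we obtain
$$
\|(d_\Gamma+h)^\gamma\nabla\varphi\|_{0,\Omega}\le Ch^{\gamma-1/2}\|\varphi\|_{0,\Gamma}.
$$
On the other hand, elementwise interpolation, (L3) and Theorem 1 give
$$
\|(d_\Gamma+h)^{-\gamma}\nabla(\bar y-I_h\bar y)\|_{0,\Omega}\le Ch\|\bar y\|_{2+\gamma,\Omega}.
$$
The product of the two bounds is $Ch^\beta\|\varphi\|_{0,\Gamma}$. The boundary part of $a$ contributes at most $Ch^{3/2}\|\varphi\|_{0,\Gamma}$. □

By (a) and the usual truncation of $f$ (compare [5]), $\|S_hu-Su\|_\infty\to0$ uniformly for $u\in\mathcal B$. For each small constant $\varepsilon>0$, the control $\bar u-\varepsilon$ is thus feasible for the discrete problem once $h$ is small. The argument after (13) then shows that $u_h(s)\to\bar u$ as $(h,s)\to0$.

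The discrete solutions satisfy (2) in $V_h$, with a nonnegative nodal multiplier $\mu$ acting by $\langle\mu,\varphi\rangle=(\mu,\varphi)_h$. For $s>0$ we have $s\mu=I_h(y-b)_+$. For $s=0$ the multiplier $\bar\mu_h$ exists because $S_h'$ attains all discrete boundary values.

Let $\tilde p$ be the Ritz projection of $\bar p$ with respect to $a$. Lemma 6(b), applied to $p-\tilde p$, shows that the discrete adjoint states tend to $\bar p$ in $L^2(\Omega)$. The discrete states tend to $\bar y$ uniformly.

For small $h$ the estimates (14) hold for triples that satisfy the equations in $V_h$. Indeed, Lemma 6(a) and (b) replace the two uses of (L1) in the proof of Lemma 4, and the bound for $\eta-S'(\bar u)v$ only gains the term $Ch^{1/2}e$. In place of (15) we have
$$
|\langle\mu_1-\mu_2,\varphi\rangle|\le Ch^{-1}(e+\varrho)\|\varphi\|_{0,\Gamma}\qquad\forall\varphi\in V_h.\tag{19}
$$
To see this, test the second equation of (16) with the extension of $\varphi|_\Gamma$ that vanishes at the interior nodes. Its $H^1$ norm is at most $Ch^{-1/2}\|\varphi\|_{0,\Gamma}$, and $\|q\|_{1,\Omega}\le Ch^{-1/2}(e+\varrho)$ by Lemma 6(b).

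**Theorem 3.** *Let Assumptions 1 and 2 hold, let the meshes be quasi-uniform, and let $0<\theta<\theta_1$. There are $C,h_0,s_0>0$ such that for $0<h\le h_0$ and $0\le s\le s_0$*
$$
\|u_h(s)-\bar u\|_{0,\Gamma}\le C(s+h^2)^\theta,\tag{20}
$$
$$
\|u_h(s)-\bar u_h\|_{0,\Gamma}\le Cs\,(s+h^2)^{\theta-1}\le Cs^\theta .\tag{21}
$$

*Proof.* We may assume $\beta:=2\theta>\frac12$. Theorem 1, duality and the multiplicative trace inequality give
$$
\|\bar p-\tilde p\|_{1,\Omega}\le Ch^{\beta-1/2},\qquad\|\bar p-\tilde p\|_{0,\Omega}\le Ch^{\beta+1/2},\qquad\|\bar p-\tilde p\|_{0,\Gamma}\le Ch^\beta .
$$
Also $\|\bar y-\tilde y\|_{1,\Omega}\le Ch$, so $\tilde y\to\bar y$ uniformly by an inverse inequality. With Lemma 6(c) we conclude that $(\tilde y,\tilde p,\bar\mu)$ solves (2) in $V_h$ up to residuals of size $\varrho\le Ch^\beta$.

Compare this triple with the triple $(y,p,\mu)$ belonging to $u_h(s)$. Put $\ell:=(s+h^2)^{1/2}$ and $w:=I_h(y-b)_+$. On $\Gamma$ we have $\eta=(y-I_hb)+I_hz$, and hence
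$$
\eta\le z+w+(I_hz-z),\qquad\langle\mu,\eta\rangle\ge\ell^{-2}\|w\|_{0,\Gamma}^2 .
$$
Since $\|I_hz-z\|_{0,\Gamma}\le Ch^{1+\beta}$, estimate (14) and Lemma 5 give
$$
\frac\delta2e^2+\ell^{-2}\|w\|_{0,\Gamma}^2\le C\ell^\beta\big(e+\ell^{-1}\|w\|_{0,\Gamma}+\ell^\beta\big).
$$
Thus $e\le C\ell^\beta$, which proves (20). For $s\ge h^2$, (21) follows by the triangle inequality.

Let $s<h^2$. We apply (19) to the comparison just made, in the case of the unpenalized discrete problem. Together with $|\langle\bar\mu,\varphi\rangle|\le C\|\varphi\|_{1-\beta,\Gamma}\le Ch^{\beta-1}\|\varphi\|_{0,\Gamma}$ this gives
$$
\|\bar\mu_h\|_h\le Ch^{\beta-1}.
$$
Now compare the two discrete solutions, so that $\varrho=0$ and $e=\|u_h(s)-\bar u_h\|_{0,\Gamma}$. Nodal complementarity, used as in (17), and then (19) give
$$
\frac\delta2e^2\le s\,(\bar\mu_h-\mu,\bar\mu_h)_h\le Cs\,h^{-1}e\,h^{\beta-1}.
$$
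Hence $e\le Cs\,h^{2\theta-2}$, which is (21). □

On a fixed mesh, (21) recovers the linear convergence of the finite dimensional theory. By (20), the choice $s=h^2$ preserves the finite element order.

## 6. Sharpness of the orders

In the examples of this section $f$ does not depend on $y$. The problems are therefore convex, Assumption 1 holds, and the optimality conditions are sufficient. No corner lies on the boundary of $\mathcal A$, so Assumption 2 holds as well.

**Theorem 4.** *For every convex polygon and every $\alpha>0$ there are data satisfying Assumptions 1 and 2, and a constant $c>0$, such that*
$$
\|u(s)-\bar u\|_{0,\Gamma}\ge c\,s^{\theta_0}\qquad\text{for all small }s>0 .
$$
*For every quasi-uniform family of meshes with $h\to0$, the same lower bound holds for $\sup_h\|u_h(s)-\bar u_h\|_{0,\Gamma}$.*

*Proof.* The second statement follows from the first, because $u_h(s)\to u(s)$ and $\bar u_h\to\bar u$ as $h\to0$.

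Let $e=\|u(s)-\bar u\|_{0,\Gamma}$. Let $I$ be an interval of length $2\ell$ in an edge, with midpoint $\tau_0$. Put $\varphi(\tau)=\ell^{-1}\varphi_0((\tau-\tau_0)/\ell)$, where $\varphi_0\in C_c^\infty(-1,1)$ has mean value zero. By (14), the oscillation of $\mu(s)=(\eta-z)_+/s$ on $I$ is at most $(C\ell^{1/2}e+\operatorname{osc}_Iz)/s$. With (15) we obtain
$$
|\langle\bar\mu,\varphi\rangle|\le Ce\,\big(\ell^{-3/2}+\ell^{1/2}s^{-1}\big)+Cs^{-1}\operatorname{osc}_Iz .\tag{22}
$$

*An obtuse corner.* Let $\omega=\omega_\Omega>\pi/2$, so that $\lambda\in(1,2)$. Use polar coordinates $(r,\phi)$ at this corner with $|\phi|<\omega/2$. Let $\chi(r)\ge0$ be a smooth cut-off with small support that equals $1$ near $0$. For a constant $B$ put $b:=-B$ and
$$
\bar y:=-B-\chi r^\lambda\cos\lambda\phi,\qquad
\bar p:=\alpha\Big(B-\lambda\chi r^{\lambda-1}\frac{\cos((\lambda-1)\phi)}{\cos((\lambda-1)\omega/2)}\Big).
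$$
Both Laplacians are smooth on $\bar\Omega$. We set $f:=\Delta\bar y$ and $y_d:=\bar y+\Delta\bar p$. On $\Gamma$ we then have $\bar y=b$, $\partial_n\bar y+\bar y=-\bar p/\alpha$ and
$$
\bar\mu=\partial_n\bar p+\bar p=\alpha\Big(\lambda(\lambda-1)\cot\tfrac\omega2\,\chi r^{\lambda-2}+B-\lambda\chi r^{\lambda-1}\Big).
$$
This is positive for large $B$, so we have found the solution, and $\mathcal A=\Gamma$.

Take $I=(\ell,3\ell)$ with $\ell=\sqrt s$, and choose $\varphi_0$ with $\int\varphi_0(x)(x+2)^{\lambda-2}dx\ne0$. Then (22) gives $c\ell^{\lambda-2}\le Ce\,\ell^{-3/2}$, that is, $e\ge cs^{\lambda/2-1/4}$.

*An end point of an active arc.* Let $\Omega$ be any convex polygon and $x_0$ the midpoint of an edge. Put $f=0$, $y_d=0$ and $b=|x-x_0|^2-\varepsilon$ with a small $\varepsilon>0$. The control $u\equiv-\varepsilon$ is feasible, so $\|\bar u\|_{0,\Gamma}+\|\bar y\|_\infty\le C\varepsilon$. Consequently $\mathcal A$ lies within distance $C\sqrt\varepsilon$ of $x_0$. Testing the adjoint equation with $1$ gives $\bar\mu(\Gamma)\le C\varepsilon$. Moreover $\bar\mu\ne0$, because the unconstrained minimizer $u=0$ is infeasible.

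By Lemma 2(a) and (4) with $y_1=0$, on a fixed interval around $x_0$ we have
$$
z''+\nu=g=2-2\bar u+O(\varepsilon),
$$
where the last term is continuous. Lemma 1 gives $\|\nu\|_{0,\Gamma}\le C\varepsilon^{1/4}$, and (L1) then gives $\|\bar u\|_{1,\Gamma}\le C\varepsilon^{1/4}$. So $g$ is continuous, and we can fix $\varepsilon$ with $g\ge1$.

The integral of $g$ over a gap between two active points would vanish, so $\mathcal A$ is an interval. It has positive length because $\nu=g\chi_{\mathcal A}\ne0$. Center $I$ at one of its end points, and take $\varphi_0$ odd with $\int_0^1\varphi_0\ne0$. Then $|\langle\bar\mu,\varphi\rangle|\ge c$ and $\operatorname{osc}_Iz\le C\ell^2$ for small $\ell$. If $\ell$ is a sufficiently small multiple of $\sqrt s$, (22) gives $e\ge cs^{3/4}$. □

For $\omega_\Omega\ge120^\circ$ we have $\theta_1=\theta_0$, so Theorem 4 shows that the mesh-independent exponent is sharp in this range. The last example shows that the restriction $\theta_1\le\frac12$ comes from the mesh itself.

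**Theorem 5.** *Let $\Omega=(-1,1)^2$, $f=0$ and $b=y_d=x_1x_2-B$ with $B$ sufficiently large. For $h=4/(3N)$, $N\in\mathbb N$, take the tensor grid whose steps alternate between $h/2$ and $h$ in both directions, and cut each rectangle by a diagonal. Then there are $C,c,\varepsilon>0$ such that, for small $s$ and $h$,*
$$
\|u(s)-\bar u\|_{0,\Gamma}\le Cs,\qquad\|\bar u_h-\bar u\|_{0,\Gamma}\ge ch,\qquad\|u_h(s)-\bar u_h\|_{0,\Gamma}\ge c\,\frac sh\quad\text{if }s\le\varepsilon h^2 .
$$
*In particular, $\sup_h\|u_h(s)-\bar u_h\|_{0,\Gamma}$ is bounded below by a positive multiple of $s^{1/2}$.*

*Proof.* The harmonic function $Y=x_1x_2$ satisfies $\partial_nY=Y$ on $\Gamma$. For $B>4$ the solution is therefore
$$
\bar y=b,\qquad\bar u=2Y-B,\qquad\bar p=-\alpha(2Y-B),\qquad\bar\mu=\alpha(B-4Y).
$$
Since $\bar\mu\in H^1(\Gamma)$, the estimates (17) and (15) give the first claim.

*The discrete problem in boundary values.* We identify discrete traces with their nodal vectors, and $O(\cdot)$ refers to the maximum norm. Let $\mathsf M$ and $\mathsf W$ be the consistent and the lumped boundary mass matrix. Let $\mathsf L$ be the Schur complement of the stiffness matrix of the Laplacian, and put $\mathsf A:=\mathsf L+\mathsf M$. Optimal controls are discrete traces, and the one that produces the boundary values $y$ is $\mathsf M^{-1}\mathsf Ay$. The objective becomes
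$$
j(y)=\frac\alpha2\,y^T\mathsf A\mathsf M^{-1}\mathsf Ay+\frac12\|\mathsf Ey-y_d\|_{0,\Omega}^2,
$$
where $\mathsf E$ is the discrete harmonic extension. The multiplier is $-\mathsf W^{-1}\nabla j(y)$.

On these meshes the stiffness matrix is a five point stencil whose weights lie between two positive constants. The discrete maximum principle gives $\|\mathsf W^{-1}\mathsf L\|_\infty\le Ch^{-1}$. Diagonal dominance gives $\|\mathsf M^{-1}\mathsf W\|_\infty\le3$. Hence $\mathsf H:=\mathsf W^{-1}\nabla^2j$ satisfies $\|\mathsf H\|_\infty\le Ch^{-2}$.

Insertion into the stencil shows that $I_hY$ is discrete harmonic and that $\mathsf LY=\mathsf WY$, including at the corners. The control belonging to $y=b$ is therefore
$$
2Y-B+r,\qquad r:=\mathsf M^{-1}(\mathsf W-\mathsf M)Y=O(h).
$$
At a node inside an edge, with adjacent steps $h_i$ and $h_{i+1}$, we have
$$
(\mathsf W^{-1}\mathsf Mr)_i=\tfrac13Y'\,(h_i-h_{i+1})=\pm\tfrac h6,
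$$
and the signs alternate along the edge. The left-hand side is a convex combination of $r_{i-1},r_i,r_{i+1}$. It follows that $\sum_i(r_{i+1}-r_i)^2\ge ch$, and thus
$$
\|r\|_{0,\Gamma}\ge ch,\qquad r^T\mathsf Ar\ge ch .
$$
So $\zeta:=\mathsf W^{-1}\mathsf Ar$ satisfies $\|\zeta\|_\infty\le C$ and $\|\zeta\|_h\ge r^T\mathsf Ar/\|r\|_h\ge c$.

Since $\mathsf Eb-y_d=O(h^2)$, the multiplier at $y=b$ is
$$
\bar\mu_h=\alpha(B-4Y-\zeta)+O(h),
$$
with $\zeta$ and the error term independent of $B$. Fix $B$ so large that $\bar\mu_h\ge\alpha$. Then $y=b$ is the discrete solution and $\bar u_h-\bar u=r$. This proves the second claim.

*The penalized problem.* For $s\le\varepsilon h^2$ with $\varepsilon$ small, the vector $\mu:=(\mathsf I+s\mathsf H)^{-1}\bar\mu_h=\bar\mu_h+O(\varepsilon)$ is positive. Hence $y=b+s\mu$ satisfies the penalized optimality system, and
$$
(u_h(s)-\bar u_h,r)_\Gamma=s\,(\mu,\zeta)_h=s\big(-\alpha\|\zeta\|_h^2+\alpha(B-4Y)^T\mathsf Ar+O(h+\varepsilon)\big).
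$$
The middle term is $O(h)$, because $\mathsf W^{-1}\mathsf A(B-4Y)$ is bounded. For small $h$ and $\varepsilon$, the modulus of the right-hand side is therefore at least $cs$. Dividing by $\|r\|_{0,\Gamma}\le Ch$ gives the third claim. The last statement follows by taking the finest mesh of the family with $\varepsilon h^2\ge s$. □

**Remark.** The upper bounds are not claimed at the end points $\theta=\theta_0$ and $\theta=\theta_1$. Among polygons with $\omega_\Omega<120^\circ$, we have proved the sharpness of $\theta_1$ only for the square. We do not know whether Theorem 1 holds without Assumption 2. Its proof uses the size of the angle through $\lambda<2$ and through (11).
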